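# The Exact Number of Random Bits Needed for Corrupted Multi-armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A bandit algorithm resists adversarial corruption by hiding its exploration behind private coin flips. We determine how many flips this takes. For Bernoulli arms with means $r_a$ and best mean $r^*$, every algorithm with regret $O(\log T+C)$ under an unknown corruption level $C$ uses, in expectation, at least
$$\Big(\frac12-o(1)\Big)\sum_{a\ne a^*}\frac{\log T\,\log_2T}{\mathrm{kl}(r_a,r^*)}$$
random bits, even when no corruption occurs. We give an algorithm that attains this constant together with the Lai–Robbins regret constant. Relaxing the corruption term to $C^\gamma$ divides the number of bits by exactly $\gamma$. A hard budget of $F(T)$ bits is feasible if and only if $F(T)/\log^2T\to\infty$. The cost is due entirely to the adversary's adaptivity: against oblivious corruption, a deterministic algorithm achieves regret $O(\log T+C)$.

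**Keywords:** Multi-armed Bandits; Corruption; Randomness Complexity

## 1 Introduction

In a multi-armed bandit, a player repeatedly pulls one of $K$ arms and sees only that arm's reward. Lai and Robbins [14] showed that a consistent player must pull each suboptimal arm $a$ about $\log T/d_a$ times in $T$ rounds, where $d_a=\mathrm{kl}(r_a,r^*)$. Deterministic algorithms such as KL-UCB [8] attain this bound. We write
$$\Gamma=\sum_{a\ne a^*}\frac1{d_a},\qquad L=\sum_{a\ne a^*}\frac{r^*-r_a}{d_a}$$
for the resulting constants in the number of suboptimal pulls and in the regret.

Determinism becomes a weakness when rewards can be corrupted. An adversary who can predict the few exploration rounds needs to corrupt only those. Liu, Wang and Fang [15] study an adversary who may shift the mean rewards and who knows everything except the player's random draws. They seek robustness at low computational cost. Using the policy gradient algorithm SAMBA [7], they improve the $O(\log^2T+C)$ regret of earlier combinatorial algorithms to $O(\log T+C)$.

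The secret draws are also a cost. SAMBA pulls a suboptimal arm in round $t$ with probability of order $1/t$. That draw has entropy of order $(\log t)/t$, and these entropies sum to order $\log^2T$. So the factor removed from the regret reappears in the coin flips. In this paper we ask whether it must:

> How many secret random bits does a corruption-robust bandit algorithm need?

### 1.1 Our Main Contribution

First, we prove a lower bound of Lai–Robbins type for randomness. Subpolynomial regret without corruption, together with a corruption term $O(C^\gamma)$, requires $(1-o(1))\frac{\Gamma}{2\gamma}\log T\log_2T$ bits. For $\gamma=1$, even the much weaker guarantee $O(T^{0.99}+C)$ requires the same number of bits.

Second, we match this bound for every $\gamma\ge1$ with an algorithm called SEAL (Secret Elections and Audits of the Leader). Its uncorrupted regret is $(1+o(1))L\log T$, so regret and randomness can be minimized together. On every sample path, however heavily corrupted, it reads $O(\log^2T)$ bits up to a factor that may grow as slowly as we wish.

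Third, we remove all private randomness when the adversary is oblivious, by extracting the exploration times from the rewards.

The results concern a fixed instance. Our coefficient of $C$ depends on the instance and is not optimized.

### 1.2 Related Work

**Table 1.** Regret and randomness on a fixed instance. Bits are counted without corruption, to leading order.

| Algorithm | Adversary | Regret | Random bits |
|---|---|---|---|
| KL-UCB [8] | none | $(1+o(1))L\log T$ | $0$ |
| SAMBA [15], Tsallis-INF [19] | adaptive | $O(\log T+C)$ | not analyzed there |
| **SEAL** | adaptive | $(1+\epsilon)L\log T+O(1+C^\gamma)$ | $\frac{\Gamma}{2\gamma}\log T\log_2T$ |
| **Lower bound** | adaptive | $T^{o(1)}+O(C^\gamma)$ | $\ge\frac{\Gamma}{2\gamma}\log T\log_2T$ |
| **Deterministic SEAL** | oblivious | $(1+\epsilon)L\log T+O(1+C)$ | $0$ |

Lykouris et al. [16] introduced corrupted bandits. They observed that deterministic algorithms fail against adaptive adversaries, and they used random subsampling to dilute corruption. Gupta et al. [10] and Zimmert and Seldin [19] improved the regret. Xu et al. [18] showed that even observation-free attacks defeat UCB and Thompson sampling.

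The work closest to our upper bound is by Jin and Zhou [12]. They attain the Lai–Robbins constant plus $O(C+\log\log T)$ for Gaussian rewards, with an absolute coefficient of $C$. SEAL shares three ideas with their algorithm: a separately chosen reference arm, pairwise mixture evidence that sets the exploration rate, and a reweighted mixture as a potential function. They do not study randomness. The additional elements here are exploration windows of tunable length, and elections that bound the number of explorations on every path.

Limited randomness has been studied in repeated games [3, 17], where games such as matching pennies require entropy linear in the horizon. We know of no published instance-dependent bound on the randomness of corrupted bandit algorithms.

Our lower bound uses the change-of-measure inequality in the form of [9]. Using corruption to make one instance imitate another appears in [16], following [1]. The algorithm uses Cover's universal portfolio [5, 6], a potential in the style of Squint [13], inverse binomial sampling [11], the Boyer–Moore majority vote [2], and randomness extraction by linear codes [4].

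## 2 Preliminaries

### 2.1 Multi-armed Bandits

An *instance* is a vector $r\in(0,1)^K$ of Bernoulli means, with $K\ge2$ and a unique best arm $a^*$. Let $r^*=r_{a^*}$, $\Delta_a=r^*-r_a$ and $\Delta=\min_{a\ne a^*}\Delta_a$. We write $\mathrm{kl}$ for the Bernoulli relative entropy and $\log$ for the natural logarithm.

In round $t$ the player pulls $a(t)$ and observes $R(t)\in\{0,1\}$. The history $\mathcal H_t$ lists the pulls and rewards up to round $t$. Policies do not know the horizon. The regret is $Rg(T)=\mathbb E\sum_{t\le T}\Delta_{a(t)}$.

### 2.2 Corrupted Bandits

We use the model of [15]. The adversary knows the instance and the policy. Before round $t$, it chooses $r'(t)\in[0,1]^K$ as a function of $\mathcal H_{t-1}$ and pays $c(t)=\max_a|r'_a(t)-r_a|$. The reward $R(t)$ is then Bernoulli with mean $r'_{a(t)}(t)$.

The adversary has *level* $C$ if $\sum_tc(t)\le C$ on every history. The player does not know $C$. The adversary is *oblivious* if $r'(t)$ does not depend on the history.

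**Definition (Robustness).** For $\gamma\ge1$ and $\rho\in(0,1)$, a policy is *$(\rho,\gamma)$-robust* if for every instance there is a constant $B$ such that
$$Rg(T)\le B\,(T^\rho+C^\gamma)$$
for all $T$, all $C$ and all adversaries of level $C$. It is *$\gamma$-robust* if this holds for every $\rho\in(0,1)$.

### 2.3 Random Bits

The player reads independent fair bits from a private tape, almost surely finitely many per round. Let $b(T)$ be the number read up to the $T$-th pull. Let $p_a(t)=\mathbb P(a(t)=a\mid\mathcal H_{t-1})$. The total entropy of the player's draws is
$$\mathrm{Ent}(T)=\mathbb E\sum_{t\le T}\log_2\frac1{p_{a(t)}(t)}.$$
Lemma 5 shows that $\mathbb E\,b(T)\ge\mathrm{Ent}(T)$, however the bits are reused.

### 2.4 SEAL Algorithm

All randomness is spent in one subroutine. For a power of two $w$, **Probe**$(a,l,w)$ reads $\log_2w$ bits to select one of the next $w$ rounds uniformly. It pulls $a$ in that round and $l$ in the others. It returns the reward of the selected round.

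SEAL keeps a *leader* $l$ and an integer *margin* $M\ge0$. For each ordered pair $(l,a)$ of distinct arms, it keeps the payoffs $z_1,\dots,z_n\ge0$ of that pair's completed *audits*. The pair's *wealth* and next *quota* are
$$x_n=\int_0^12\theta\prod_{i\le n}(1-\theta+\theta z_i)\,d\theta,\qquad m_{n+1}=\lceil x_n\rceil+n+1.$$
Its *load* is $m_1+\dots+m_{n+1}$. The wealth measures the evidence that $a$ is worse than $l$. All ties are broken by index.

**Algorithm 1: SEAL**

*Input:* $\gamma\ge1$, and a nondecreasing unbounded sequence of powers of two $h_j\le j$.

*Init:* $l=1$ and $M=0$.

For each epoch $j=1,2,\dots$:

1. **Audits.** Repeat $h_j^2$ times:
   - Choose $a\ne l$ so that $(l,a)$ has the smallest load. Let $m$ be its next quota.
   - Let $X=\text{Probe}(a,l,w)$, where $w$ is the smallest power of two with $w\ge m^{1/\gamma}$.
   - Make a *run*: pull $l$ until it has returned $m$ zeros. Let $\tau$ be the length of the run.
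   - Record the payoff $z=(1-X)\tau/m$ for $(l,a)$.
2. **Election.** Let $W_j=2^j4^M$. For every arm $a$, including $l$, call $\text{Probe}(a,l,W_j/h_j)$ a total of $h_j$ times. The *winner* is the arm with the largest sum of returned rewards.
3. **Update.** If the winner is $l$, increase $M$ by one. Otherwise, if $M>0$, decrease $M$ by one. Otherwise, make the winner the leader and set $M=1$.

The $n$-th audit of a pair lasts more than $n$ rounds and updates a polynomial of degree at most $n+1$. So the amortized cost is $O(K)$ arithmetic operations per round.

## 3 Random Bits under Corrupted Bandits

**Theorem 1.** *Suppose that a policy is $\gamma$-robust, or that $\gamma=1$ and it is $(\rho,1)$-robust for some $\rho<1$. Then on every instance, without corruption,*
$$\liminf_{T\to\infty}\frac{\mathbb E\,b(T)}{\log T\log_2T}\ \ge\ \liminf_{T\to\infty}\frac{\mathrm{Ent}(T)}{\log T\log_2T}\ \ge\ \frac{\Gamma}{2\gamma}.$$

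**Theorem 2.** *SEAL has the following properties on every instance.*

*(a) For every $\epsilon>0$ there is a constant $B$ such that, for all $T$, all $C$ and all adversaries of level $C$,*
$$Rg(T)\le(1+\epsilon)L\log T+B\,(1+C^\gamma).$$

*(b) Without corruption, $\mathbb E\,b(T)=(1+o(1))\frac{\Gamma}{2\gamma}\log T\log_2T$.*

*(c) For every tape and every reward sequence, $b(T)\le(K+1)\,h_T^2\log_2^2(8T)$.*

**Corollary 3.** *Fix $K$ and a function $F$. The following are equivalent.*

*(i) Some policy has regret $O(\log T+C)$ on every instance and satisfies $b(T)\le F(T)$ on all sample paths for all sufficiently large $T$.*

*(ii) $F(T)/\log^2T\to\infty$.*

*Proof.* Theorem 1 gives (i)$\Rightarrow$(ii), because $\Gamma$ is unbounded over instances. For the converse, apply Theorem 2 with $\gamma=1$ and let $h_j$ grow slowly enough. ∎

**Theorem 4.** *There is a deterministic policy that satisfies the bound of Theorem 2(a), with $\gamma=1$, against all oblivious adversaries.*

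We describe the main ideas here. The complete proofs are in Appendices A–C.

### 3.1 The case when the adversary is adaptive

Call a round *exposed* if $p_a(t)\ge T^{-\beta}$. A policy with little regret and little entropy has only about $T^\beta$ exposed rounds. Suppose that arm $a$ is in fact the best. An adversary of level about $T^\beta$ can make it look inferior in all those rounds.

The policy may then lose only about $T^{\gamma\beta}$, so it must discover the truth except with probability $T^{\gamma\beta-1}$. This takes $(1-\gamma\beta)\log T/d_a$ pulls in rounds that are not exposed. Each such pull costs more than $\beta\log_2T$ bits. Integrating over $\beta$ gives the factor
$$\int_0^{1/\gamma}(1-\gamma\beta)\,d\beta=\frac1{2\gamma}.$$

SEAL meets all these constraints at once. With the correct leader, the $n$-th audit of arm $a$ has quota about $e^{nd_a}$ and reads about $nd_a/(\gamma\log2)$ bits. About $\log T/d_a$ audits fit into $T$ rounds. With a wrong leader, the wealth against $a^*$ tends to fall, and the load rule keeps all the leader's audits short. Finally, election $j$ lasts at least $2^j$ rounds, so no adversary can force more than $\log_2(2T)$ epochs.

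**Remark 1.** Any policy with uncorrupted regret $O(\log T)$ has $\mathrm{Ent}(T)=O(\log^2T)$. Indeed, its average sampling distribution puts mass $O(\log T/T)$ outside $a^*$, and entropy is concave. Conversely, the lower bound for one arm uses robustness on only two instances (Lemma 6). It therefore also gives $\Omega(\log^2T)$ for policies, such as SAMBA with a fixed step size, whose guarantee covers only some instances, provided that it covers such a pair.

### 3.2 The case when the adversary is oblivious

An oblivious adversary cannot see the rewards, so the player can use them as coins. A short stretch of rewards would be cheap to corrupt. We therefore compute the position of a probe from $w$ rewards, in such a way that every nontrivial parity of its bits depends on $w/2$ of them. Substantially biasing the position then costs $\Omega(w)$, which is comparable to corrupting the whole window.

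This uses the assumption that the true means lie strictly between $0$ and $1$.

## 4 Conclusion and Future Directions

Regret $O(\log T+C)$ costs $(1+o(1))\frac\Gamma2\log T\log_2T$ secret bits against adaptive corruption and none against oblivious corruption. In both cases the minimum is compatible with the Lai–Robbins regret constant.

We leave open the cost against adversaries that see the history with a delay, and the constant for $(\rho,\gamma)$-robust policies when $\gamma>1$ and $\rho$ is fixed. It would also be interesting to obtain Theorem 2 with an absolute coefficient of $C$.

## References

1. P. Auer and C.-K. Chiang. An algorithm with nearly optimal pseudo-regret for both stochastic and adversarial bandits. COLT, 2016.
2. R. Boyer and J S. Moore. MJRTY: a fast majority vote algorithm. In *Automated Reasoning*, 1991.
3. M. Budinich and L. Fortnow. Repeated matching pennies with limited randomness. EC, 2011.
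4. B. Chor, O. Goldreich, J. Håstad, J. Friedman, S. Rudich and R. Smolensky. The bit extraction problem or $t$-resilient functions. FOCS, 1985.
5. T. Cover. Universal portfolios. *Mathematical Finance*, 1991.
6. T. Cover and E. Ordentlich. Universal portfolios with side information. *IEEE Trans. Inf. Theory*, 1996.
7. D. Denisov and N. Walton. Regret analysis of a Markov policy gradient algorithm for multi-arm bandits. arXiv:2007.10229.
8. A. Garivier and O. Cappé. The KL-UCB algorithm for bounded stochastic bandits and beyond. COLT, 2011.
9. A. Garivier, P. Ménard and G. Stoltz. Explore first, exploit next: the true shape of regret in bandit problems. *Math. Oper. Res.*, 2019.
10. A. Gupta, T. Koren and K. Talwar. Better algorithms for stochastic bandits with adversarial corruptions. COLT, 2019.
11. J. B. S. Haldane. On a method of estimating frequencies. *Biometrika*, 1945.
12. T. Jin and H. Zhou. Asymptotically optimal Gaussian bandits with adaptive corruption. arXiv:2612.50118.
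13. W. Koolen and T. van Erven. Second-order quantile methods for experts and combinatorial games. COLT, 2015.
14. T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.*, 1985.
15. J. Liu, S. Wang and Z. Fang. Efficient and optimal policy gradient algorithm for corrupted multi-armed bandits. arXiv:2502.14146.
16. T. Lykouris, V. Mirrokni and R. Paes Leme. Stochastic bandits robust to adversarial corruptions. STOC, 2018.
17. A. Neyman and D. Okada. Repeated games with bounded entropy. *Games Econ. Behav.*, 2000.
18. Y. Xu, B. Kumar and J. Abernethy. Observation-free attacks on stochastic bandits. NeurIPS, 2021.
19. J. Zimmert and Y. Seldin. Tsallis-INF: an optimal algorithm for stochastic and adversarial bandits. *JMLR*, 2021.

## A Proof of Theorem 1

**Lemma 5.** *The vector $p(t)$ is a function of $\mathcal H_{t-1}$ that depends only on the policy. Almost surely, $b(T)\ge\sum_{t\le T}\log_2(1/p_{a(t)}(t))$.*

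*Proof.* For a history $H$, let $\lambda(H)$ be the probability, over the tape alone, that the policy makes the pulls in $H$ when fed the rewards in $H$. The probability of observing $H$ is $\lambda(H)$ times the product of the reward probabilities. Hence $p_{a(t)}(t)=\lambda(\mathcal H_t)/\lambda(\mathcal H_{t-1})$. This proves the first claim and gives $\prod_{t\le T}p_{a(t)}(t)=\lambda(\mathcal H_T)$.

Every tape that agrees with the actual tape in its first $b(T)$ bits produces the same pulls. So $\lambda(\mathcal H_T)\ge2^{-b(T)}$. ∎

Fix an instance $r$. In this appendix, $\mathbb P$, $\mathbb E$ and $\mathrm{Ent}$ refer to $r$ without corruption. Horizons may be real, with sums taken over integers $t\le T$. For $a\ne a^*$, let
$$U_a(T,q)=\#\{t\le T:\ a(t)=a,\ p_a(t)<q\}.$$

**Lemma 6.** *Let $s$ be obtained from $r$ by replacing $r_a$ with some $s_a\in(r^*,1)$. Suppose that the $(\rho,\gamma)$-robustness bound holds on both $r$ and $s$, and let $\rho<\beta<1/\gamma$. Along any sequence $T\to\infty$ with $\mathrm{Ent}(T)=O(\log^2T)$,*
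$$\liminf\frac{\mathbb E\,U_a(T,T^{-\beta})}{\log T}\ge\frac{1-\gamma\beta}{\mathrm{kl}(r_a,s_a)}.$$

*Proof.* Call $t\le T$ *exposed* if $p_a(t)\ge T^{-\beta}$. Let $V$ count the exposed rounds, and let $n_a$ count the pulls of $a$ up to $T$. Robustness on $r$ gives $\mathbb E n_a=O(T^\rho)$. Moreover,
$$V\le T^\beta\sum_{t\le T}p_a(t)\,\mathbb I[p_a(t)\le\tfrac12]+2\sum_{t\le T}p_a(t).$$
The expectation of the first sum is the expected number of pulls of $a$ made with probability at most $1/2$. Each such pull contributes at least one to the sum defining $\mathrm{Ent}(T)$. Therefore
$$\mathbb EV\le T^\beta\,\mathrm{Ent}(T)+2\,\mathbb En_a=O(T^\beta\log^2T).$$

Fix $\beta'\in(\beta,1/\gamma)$ and let $C=\lceil T^{\beta'}\rceil$. By Markov's inequality, the event $G=\{V\le C,\ n_a\le T/2\}$ has $\mathbb P(G)\to1$.

Consider two adversaries on the instance $s$. The first lowers the mean of $a$ to $r_a$ in the first $C$ exposed rounds. The second does so in all exposed rounds. Both are well defined by Lemma 5. Let $Q$ and $\tilde Q$ be the resulting laws of $\mathcal H_T$.

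The first adversary has level $C$. On $G$, at least $T/2-1$ rounds each incur regret at least $s_a-r^*$. The two adversaries act identically on every history in $G$. Robustness on $s$ thus gives
$$\tilde Q(G)=Q(G)=O(T^{\gamma\beta'-1}).$$

The conditional reward laws under $\mathbb P$ and $\tilde Q$ differ only when $a$ is pulled in a round that is not exposed. The chain rule and the data-processing inequality give
$$\mathrm{kl}(r_a,s_a)\,\mathbb E\,U_a(T,T^{-\beta})=\mathrm{KL}(\mathbb P\,\|\,\tilde Q)\ge\mathbb P(G)\log\frac1{\tilde Q(G)}-\log2.$$
The right side is at least $(1-\gamma\beta'-o(1))\log T$. Now let $\beta'\downarrow\beta$. ∎

**Main proof of Theorem 1.** The first inequality follows from Lemma 5. For the second, we may assume that the lower limit is finite, and we work along a sequence that attains it. On this sequence $\mathrm{Ent}(T)=O(\log^2T)$. We claim that for every $a\ne a^*$ and $\beta\in(0,1/\gamma)$,
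$$\liminf\frac{\mathbb E\,U_a(T,T^{-\beta})}{\log T}\ge\frac{1-\gamma\beta}{d_a}.\tag{1}$$

*Case 1: the policy is $\gamma$-robust.* Apply Lemma 6 with any $\rho<\beta$, and let $s_a\downarrow r^*$.

*Case 2: $\gamma=1$ and the policy is $(\rho,1)$-robust.* Choose an integer $k$ with $\beta_0=\beta^{1/k}>\rho$. Let $T_i=T^{\beta_0^i}$ for $0\le i\le k$, so that $T_k=T^\beta$. We have $\mathrm{Ent}(T_i)\le\mathrm{Ent}(T)=O(\log^2T_i)$. For $i<k$, Lemma 6 with $s_a\downarrow r^*$ gives
$$\mathbb E\,U_a(T_i,1/T_{i+1})\ge(\beta_0^i-\beta_0^{i+1}-o(1))\frac{\log T}{d_a}.$$
Rounds $t\le T_{i+1}$ contribute at most one to this expectation. The other counted pulls lie in $(T_{i+1},T_i]$ and have $p_a(t)<T^{-\beta}$. These intervals are disjoint, so summing over $i<k$ proves (1).

Finally, $\log_2(1/p)=\log_2T\int_0^\infty\mathbb I[p<T^{-\beta}]\,d\beta$. Hence
$$\mathrm{Ent}(T)\ge\log_2T\sum_{a\ne a^*}\int_0^{1/\gamma}\mathbb E\,U_a(T,T^{-\beta})\,d\beta.$$
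Fatou's lemma and (1) complete the proof. ∎

## B Proof of Theorem 2

Constants in $O(\cdot)$ may depend on $r$, $\gamma$, $(h_j)$ and $\epsilon$. They never depend on $T$, $C$ or the adversary.

A *step* is a probe, run, audit or election. For a given step, $\mathcal F$ denotes the history and the bits read before it starts. We write $\bar c$ for the expected corruption cost during the step, given $\mathcal F$, and set $\bar c=0$ if the step never starts. Always $\bar c\le C$. For any sequence of non-overlapping steps, the tower rule therefore gives
$$\mathbb E\sum\bar c\le C,\qquad\mathbb E\sum\bar c^{\,\gamma}\le C^\gamma.\tag{2}$$

### B.1 Probes, runs and wealth

**Lemma 7.** *For every $\eta\in(0,1)$ there is a constant $\kappa$ such that the value $X$ returned by $\mathrm{Probe}(a,l,w)$ satisfies*
$$\big|\mathbb E[X\mid\mathcal F]-r_a\big|\le\eta+\kappa\,\bar c/w.\tag{3}$$

*Proof.* Condition on $\mathcal F$. Let $J\in\{1,\dots,w\}$ be the selected position, and let $c_v$ be the cost at position $v$. The left side of (3) is at most $\sum_v\mathbb E[c_v\mathbb I[J=v]]$.

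Given $J\ge v$, the history before position $v$ is independent of $J$. So
$$\mathbb E[c_v\mathbb I[J=v]]=\frac{\mathbb E[c_v\mathbb I[J\ge v]]}{w-v+1}.$$
Positions with $w-v+1>\eta w$ thus contribute at most $\bar c/(\eta w)$. The other positions have total probability at most $\eta$, and $c_v\le1$. Take $\kappa=1/\eta$. ∎

The proof of part (a) will use only three facts about a probe:

- It satisfies (3), with $\kappa$ depending only on $\eta$ and $r$.
- It lasts between $w$ and $2w$ rounds.
- It pulls $a$ in one round and $l$ in all the others.

**Lemma 8.** *For a run with leader $l$ and quota $m$, let $u=1-r_l$. Then*
$$u\,\mathbb E[\tau\mid\mathcal F]\le m+\bar c,\qquad\mathbb E\big[|u\tau-m|\bigm|\mathcal F\big]\le\sqrt m+\bar c.$$

*Proof.* Condition on $\mathcal F$ and sum over the rounds of the run. The run contains at most $m$ zeros. Optional stopping and monotone convergence give $\mathbb E\sum(1-r'_l(t))\le m$, which implies the first bound. In particular, $\tau<\infty$ almost surely. Next,
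$$m-u\tau=\sum(r'_l(t)-R(t))+\sum(r_l-r'_l(t)).$$
The first sum is a stopped martingale with second moment $\mathbb E\sum r'_l(t)(1-r'_l(t))\le m$. The second has expected absolute value at most $\bar c$. ∎

It follows that every epoch ends almost surely.

**Lemma 9.** *Fix a pair, and let $\tau_n$ be the run length of its $n$-th audit. Let $\Phi_n=\int_0^12\prod_{i\le n}(1-\theta+\theta z_i)\,d\theta\ge0$. Then:*

1. *$\Phi_0=2$ and $\Phi_n-\Phi_{n-1}=x_{n-1}(z_n-1)$.*
2. *$x_n\le\tau_n$ and $m_{n+1}\le2\tau_n$.*
3. *$x_n\ge(n+2)^{-2}\prod_{i\le n}(1-\theta+\theta z_i)$ for every $\theta\in[0,1]$.*

*Proof.* Item 1 follows from $1-\theta+\theta z=1+\theta(z-1)$.

For item 2, note that $\tau_n\ge m_n\ge\max\{x_{n-1},n+1\}$. The new factor in the wealth is at most $\max\{1,z_n\}\le\tau_n/m_n$. Thus $x_n\le\tau_n$, and $m_{n+1}\le\tau_n+n+1\le2\tau_n$.

For item 3, the product is a nonnegative combination of the functions $\theta^k(1-\theta)^{n-k}$. Each of these satisfies
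$$\int_0^12y^{k+1}(1-y)^{n-k}\,dy=\frac{2(k+1)}{(n+1)(n+2)}\binom nk^{-1}\ge\frac{\theta^k(1-\theta)^{n-k}}{(n+2)^2}.\qquad∎$$

### B.2 When the leader is not $a^*$

Call an epoch *bad* if its leader before the update is not $a^*$, and *good* otherwise.

**Lemma 10.** $\mathbb E\sum_{j\text{ bad}}W_j=O(1+C)$.

*Proof.* At the start of epoch $j$, let $D_j=M$ if the epoch is bad and $D_j=-M$ if it is good. If $a^*$ wins the election, then $D_{j+1}=D_j-1$. In every case $D_{j+1}\le D_j+1$.

Let $\Psi_j=2^j4^{D_j}$. Then $\Psi_j\le W_j$, with equality in bad epochs. A win by $a^*$ halves $\Psi_j$, and any outcome multiplies it by at most $8$.

Let $\mathcal F_j$ and $\bar c_j$ refer to election $j$, and let $\hat r_a$ be the average value returned for arm $a$. Split each returned value into a martingale difference and a conditional mean. The average of the differences has $L^2$ norm at most $h_j^{-1/2}$. Applying (3) to the means, with $w=W_j/h_j$, gives
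$$\mathbb E\Big[\sum_a|\hat r_a-r_a|\Bigm|\mathcal F_j\Big]\le\frac K{\sqrt{h_j}}+K\eta+\frac{\kappa\,\bar c_j}{W_j}.$$
Arm $a^*$ can lose only if the sum on the left is at least $\Delta$.

Take $\eta=\Delta/(100K)$ and $\delta=\Delta/(100\kappa)$. Choose $j_0$ with $K/\sqrt{h_{j_0}}\le\Delta/100$, and let $j\ge j_0$. If $\bar c_j\le\delta W_j$, then $a^*$ loses with conditional probability at most $3/100<1/32$. Otherwise $\Psi_j\le\bar c_j/\delta$. In both cases,
$$\mathbb E[\Psi_{j+1}\mid\mathcal F_j]\le\tfrac34\Psi_j+8\bar c_j/\delta.$$
Sum over $j\ge j_0$, using (2) and $\Psi_j\le8^j$. This gives $\mathbb E\sum_j\Psi_j=O(1+C)$. ∎

Since $W_j\ge2^j$, we obtain
$$\mathbb E\sum_{j\text{ bad}}j^5=O(1+C).\tag{4}$$
In particular, almost surely only finitely many epochs are bad.

**Lemma 11.** *The expected total number of rounds in bad epochs is $O(1+C^\gamma)$.*

*Proof.* Election $j$ lasts at most $2KW_j$ rounds, so Lemma 10 handles the elections. For the audits, fix $l\ne a^*$ and let $u=1-r_l$.

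*Step 1: the wealth of $(l,a^*)$.* Consider an audit of this pair with current wealth $x$ and quota $m\ge x$. Apply Lemma 8 conditionally on the end of the probe, and then apply (3) with $\eta=\Delta/2$. Since $1-r^*\le u-\Delta$ and $\min\{w,m\}\ge m^{1/\gamma}$,
$$\mathbb E[z\mid\mathcal F]\le\frac{1-\mathbb E[X\mid\mathcal F]}u+\frac{\bar c}{um}\le1+\frac1u\Big(-\frac\Delta2+\frac{(\kappa+1)\bar c}{m^{1/\gamma}}\Big).$$
Let $\delta=\Delta/(4(\kappa+1))$. If $\bar c\le\delta m^{1/\gamma}$, the bracket is at most $-\Delta/4$. Otherwise,
$$x\,\bar c/m^{1/\gamma}\le\bar c\,m^{(\gamma-1)/\gamma}\le\delta^{1-\gamma}\bar c^{\,\gamma}.$$
In both cases,
$$\mathbb E[x(z-1)\mid\mathcal F]\le-\Delta x/4+O(\bar c^{\,\gamma}).$$

By Lemma 9(1), the left side is the expected increment of the nonnegative potential $\Phi$. Each $\Phi_n$ is integrable, because $\mathbb E[z\mid\mathcal F]\le(1+C)/u$. Let $N$ be the total number of audits of $(l,a^*)$. Telescoping, (2) and monotone convergence give
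$$\mathbb E\sum_{n\le N}x_{n-1}=O(1+C^\gamma).$$

*Step 2: the load of $(l,a^*)$.* We have $m_n\le x_{n-1}+n+1$. Epoch $j$ contains at most $j^2$ audits, each with index $n\le j^3$. So (4) gives $\mathbb E\sum_{n\le N}(n+1)=O(1+C)$, and therefore $\mathbb E\sum_{n\le N}m_n=O(1+C^\gamma)$.

By Lemma 9(2), the final load $S=\sum_{n\le N+1}m_n$ is at most $2+2\sum_{n\le N}\tau_n$. Lemma 8 and (2) now give $\mathbb ES=O(1+C^\gamma)$.

*Step 3: all audits with leader $l$.* Whenever a pair $(l,a)$ is selected, its load includes the quota about to be used, and is at most the load of $(l,a^*)$. Hence the quotas of all audits of $(l,a)$ sum to at most $S$.

An audit with quota $m$ has conditional expected length at most $4m+(m+\bar c)/u$. Summing over the audits and then over $a$ and $l$ proves the lemma. ∎

### B.3 When the leader is $a^*$

Fix $a\ne a^*$. In this subsection, $X_n,z_n,x_n,m_n,\tau_n$ and $\mathcal F_n$ refer to the $n$-th audit of $(a^*,a)$. Almost surely all these audits take place, since all late epochs are good and the load of any pair audited infinitely often tends to infinity.

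Let $u=1-r^*$, and define the ideal payoff $z_n^0=(1-X_n)/u$. Write $f_q$ for the Bernoulli$(q)$ mass function. Checking $X_n=0$ and $X_n=1$ shows that
$$1-\theta+\theta z_n^0=\frac{f_{(1-\theta)r^*}(X_n)}{f_{r^*}(X_n)}.\tag{5}$$

Let $N_a$ be the number of audits of $(a^*,a)$ started by round $T$. For $\epsilon>0$, let $n_a^*=\lceil(1+\epsilon)\log T/d_a\rceil$.

**Lemma 12.** $\mathbb E(N_a-n_a^*)^+=O(1+C^\gamma)$.

*Proof.* Take $\theta=1-r_a/r^*\in(0,1)$, and let
$$g_n=\log\big(1-\theta+\theta\min\{z_n,z_n^0\}\big).$$
These variables are bounded by a constant depending only on $r$. The map $z\mapsto\log(1-\theta+\theta z)$ is $\frac\theta{1-\theta}$-Lipschitz on $[0,\infty)$. So (5) gives
$$g_n\ge\log\frac{f_{r_a}(X_n)}{f_{r^*}(X_n)}-\frac\theta{1-\theta}\cdot\frac{|u\tau_n-m_n|}{u\,m_n}.$$
The first term is affine in $X_n$, and its mean is $d_a$ when $X_n$ has mean $r_a$. Use (3), Lemma 8 and $m_n\ge n$. For a constant $A$ depending only on $r$,
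$$\mathbb E[g_n\mid\mathcal F_n]\ge d_a-A\Big(\eta+\frac{(\kappa+1)C}{n^{1/\gamma}}+\frac1{\sqrt n}\Big).$$

Define $\zeta>0$ by $d_a/(1+\epsilon)=d_a-3\zeta$, and choose $\eta$ with $A\eta\le\zeta/2$. Then there is $n_0=O(1+C^\gamma)$ such that $\mathbb E[g_n\mid\mathcal F_n]\ge d_a-\zeta$ for all $n>n_0$. Consequently,
$$\sum_{i\le n}\mathbb E[g_i\mid\mathcal F_i]\ge n(d_a-\zeta)-O(n_0).$$

Suppose that $n\ge n_a^*$ and $N_a>n$. Then $x_n\le T$ by Lemma 9(2). By Lemma 9(3),
$$\sum_{i\le n}g_i\le\log T+2\log(n+2)\le n(d_a-3\zeta)+2\log(n+2).$$
For $n$ above some $n_1=O(1+C^\gamma)$, this forces $\sum_{i\le n}(g_i-\mathbb E[g_i\mid\mathcal F_i])\le-\zeta n$.

The Azuma–Hoeffding inequality thus gives $\mathbb P(N_a>n)\le e^{-\Omega(n)}$ for all $n\ge\max\{n_a^*,n_1\}$. Summing $\mathbb P(N_a>n)$ over $n\ge n_a^*$ proves the lemma. ∎

**Lemma 13.** *Without corruption, $\mathbb E\log m_n\le nd_a+O(\sqrt n)$.*

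*Proof.* Without corruption, the $X_i$ are independent Bernoulli$(r_a)$ variables. Let $P$ be the law of $\mathbf X=(X_1,\dots,X_n)$, and let $P^*$ be the product Bernoulli$(r^*)$ law.

Let $x_n^0$ be the wealth computed from the ideal payoffs. By (5), $(1+x_n^0)/2=Q(\mathbf X)/P^*(\mathbf X)$ for a probability distribution $Q$ on $\{0,1\}^n$. Therefore
$$\mathbb E\log\frac{1+x_n^0}2=\mathrm{KL}(P\|P^*)-\mathrm{KL}(P\|Q)\le nd_a.$$

Let $y_i=\max\{1,u\tau_i/m_i\}$. Then $z_i\le y_iz_i^0$ and $y_i\ge1$, so $1+x_n\le(1+x_n^0)\prod_{i\le n}y_i$. Lemma 8 gives $\mathbb E\log y_i\le i^{-1/2}$. Hence
$$\mathbb E\log(1+x_n)\le nd_a+\log2+2\sqrt n.$$
The lemma follows from $m_n\le(n+1)(1+x_{n-1})$. ∎

### B.4 Main proof of Theorem 2

*Part (a).* Let $Z$ count the probes in good elections started by round $T$. Good election $j$ makes $Kh_j$ probes, and it follows $h_j^2$ audits with leader $a^*$. For all but finitely many $j$ we have $Kh_j\le\epsilon h_j^2$. So on every path,
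$$Z\le\epsilon\sum_{a\ne a^*}N_a+O(1).\tag{6}$$
In a good epoch, only the selected round of a probe can incur regret. Lemmas 11 and 12 give
$$Rg(T)\le O(1+C^\gamma)+\sum_{a\ne a^*}(\Delta_a+\epsilon)\,\mathbb EN_a\le(1+\epsilon)(L+\epsilon\Gamma)\log T+O(1+C^\gamma).$$
Since $\epsilon>0$ is arbitrary, (a) follows.

*Part (c).* An audit started by round $T$ has quota at most $2T$, by Lemma 9(2) and $m_1=2$. Its window therefore has length less than $4T$.

If epoch $j\ge2$ starts by round $T$, then election $j-1$ is complete, so $2^{j-1}\le W_{j-1}\le T$. Hence $j\le\log_2(2T)\le T$ and $W_j\le8W_{j-1}\le8T$. These bounds on $j$ and $W_j$ also hold for $j=1$.

Thus every probe started by round $T$ reads at most $\log_2(8T)$ bits. There are at most $\log_2(2T)$ epochs, each with at most $(K+1)h_T^2$ probes. This proves (c).

*Part (b).* Let $C=0$. The $n$-th audit of $(a^*,a)$ reads at most $1+\gamma^{-1}\log_2m_n$ bits. By Lemma 13, the expected number of bits read by its first $n_a^*$ audits is at most
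$$\sum_{n\le n_a^*}\Big(\frac{nd_a}{\gamma\log2}+O(\sqrt n)\Big)=\big((1+\epsilon)^2+o(1)\big)\frac{\log T\log_2T}{2\gamma d_a}.$$

The other probes started by round $T$ are of three kinds:

- Later audits with leader $a^*$. Their expected number is $O(1)$, by Lemma 12.
- Probes in bad epochs. Their expected number is $O(1)$, by (4).
- Probes in good elections. Their expected number is at most $\epsilon(1+\epsilon)\Gamma\log T+O(1)$, by (6) and Lemma 12.

Each reads at most $\log_2(8T)$ bits. Therefore
$$\limsup_{T\to\infty}\frac{\mathbb E\,b(T)}{\log T\log_2T}\le(1+\epsilon)^2\frac\Gamma{2\gamma}+\epsilon(1+\epsilon)\Gamma.$$
Let $\epsilon\to0$. By (a), SEAL is $\gamma$-robust, so Theorem 1 supplies the matching lower limit. ∎

## C Proof of Theorem 4

Run SEAL with $\gamma=1$, and replace $\mathrm{Probe}(a,l,w)$, where $w=2^k$, by the following deterministic procedure.

1. Pull $l$ for $w$ rounds, indexed by $v\in\mathbb F_2^k$. Call the rewards $R_v$.
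2. Compute $J=\sum_vR_v\,v\in\mathbb F_2^k$.
3. Index the next $w$ rounds by $\mathbb F_2^k$. Pull $a$ in round $J$ and $l$ in the others. Return the reward $X$ of round $J$.

This probe lasts $2w$ rounds, with one pull of $a$ and all the others of $l$. By the list after Lemma 7, it remains only to verify (3). Let $\sigma=\min_a\min\{r_a,1-r_a\}>0$. We prove the stronger bound
$$\big|\mathbb E[X\mid\mathcal F]-r_a\big|\le\frac{8\bar c}{\sigma w}.\tag{7}$$

Condition on $\mathcal F$. Since the adversary is oblivious, the means in these $2w$ rounds are now fixed, their total cost is $\bar c$, and the $R_v$ are independent. If $\bar c>\sigma w/8$, then (7) is trivial.

Otherwise, at most $w/4$ of the rounds have $c(t)>\sigma/2$. Every other round of step 1 satisfies $|1-2\,\mathbb ER_v|\le1-\sigma$. For nonzero $s\in\mathbb F_2^k$, exactly $w/2$ indices $v$ have $s\cdot v=1$. Hence
$$\big|\mathbb E(-1)^{s\cdot J}\big|=\prod_{v:\,s\cdot v=1}|1-2\,\mathbb ER_v|\le(1-\sigma)^{w/4}\le\frac4{\sigma w}.$$
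Fourier inversion gives, for every $v$,
$$\mathbb P(J=v)=\frac1w\sum_s(-1)^{s\cdot v}\,\mathbb E(-1)^{s\cdot J}\le\frac1w+\frac4{\sigma w}\le\frac8{\sigma w}.$$

Let $c_v$ be the cost in round $v$ of step 3. The bias of $X$ is at most $\sum_v\mathbb P(J=v)\,c_v\le8\bar c/(\sigma w)$. This proves (7), and the proof of Theorem 2(a) applies unchanged. ∎
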